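# A sharp regret threshold for world models under short, achievable goals

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must an agent know about its environment if its goals are short to state and have a realistic chance of success? Richens et al. (2025) recover transition probabilities with error $O(n^{-1/2})$ from a deterministic agent with any failure rate $\delta<1$ on depth-$n$ goals, using test goals of exponential length. We study goals with a fixed number $w\ge2$ of alternatives and optimal success probability above a small constant. Environments are finite and communicating, with non-zero transition probabilities bounded below.

We prove a sharp threshold at $\delta=1-1/w$. For $0<\delta<1-1/w$, the policy determines a bounded list of world models, one of which has error $O(n^{-1/2})$, and this rate is optimal. For $\delta>1-1/w$, a model with the correct support and error $1/\mathrm{polylog}(n)$ is enough to build a competent agent, so no polynomial rate of recovery is possible.

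## 1 Introduction

Richens, Abel, Bellot and Everitt (2025) showed that competence on multi-step goals forces an agent's policy to encode the dynamics of its environment. Their conclusion holds however small the agent's guaranteed fraction $1-\delta$ of the optimal success probability is.

The goals that establish this are unusual. At depth $n$, each lists about $2^{n/2}$ alternative ways to succeed. Cifuentes (2026) reduced the number of alternatives to two and improved the error to $O(\log n/n)$ for $\delta<1/2$. His tests, however, compare long runs of prescribed outcomes, which even an optimal agent achieves with exponentially small probability. An agent could fail both kinds of test and still do well on every goal that a user could write down and hope to see achieved.

We ask how far the theorem can be strengthened by removing both features. Our answer is that

> *on achievable goals with $w$ alternatives, a polynomially accurate world model is forced if the agent secures more than a $1/w$ fraction of the optimal success probability, and is not forced if it secures less.*

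Here $w$ is fixed, non-zero transition probabilities are bounded below, and the model is identified up to a bounded list.

A $1/w$ fraction is available by pursuing only the best alternative, and we show that a very coarse model gets close to this. To do better, the agent must keep several alternatives open at once. We construct goals of linear length where this requires predicting, near the start, how long a long sequence of random events will take.

Section 3 states the results, and Sections 4 and 5 discuss consequences and earlier work. The proofs are in the appendices.

## 2 Setup

### 2.1 Notation

The state and action sets $\mathbf S,\mathbf A$ are finite, with at least two elements each. A *letter* is a pair $x=(s,a)\in\Sigma=\mathbf S\times\mathbf A$, and a trajectory is a sequence $x_0x_1\ldots$ of letters. We write $[S=s]$ and $[A=a]$ for the corresponding sets of letters. The norm $\|\cdot\|$ is the largest absolute entry. Positive constants $c,C$ may change between occurrences and never depend on $n$.

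### 2.2 Environment

An environment is a transition kernel $P(s'\mid s,a)$, whose state the agent observes. Its *support* is the set of transitions with positive probability.

**Assumption 1.** Every state is reachable from every other, and every non-zero transition probability is at least $\eta$, for a fixed $0<\eta<1/|\mathbf S|$.

Let $\mathcal P$ be this class and $\mathcal P_G$ its members with support $G$. Each $\mathcal P_G$ is convex and compact. Every finite communicating environment satisfies Assumption 1 for some $\eta$.

### 2.3 Goals

We use the goals of Richens et al., with the semantics given by their recursive formula.

**Definition 1 (Goals).** A *chain*, or sequential goal, is a list $\langle\mathcal O_1g_1,\ldots,\mathcal O_ng_n\rangle$ with $g_j\subseteq\Sigma$. Its depth is $n$. Put $t_0=0$ and

- $t_j=t_{j-1}$ if $\mathcal O_j=\top$ (Now);
- $t_j=t_{j-1}+1$ if $\mathcal O_j=\bigcirc$ (Next);
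- $t_j=\min\{t\ge t_{j-1}:x_t\in g_j\}$ if $\mathcal O_j=\Diamond$ (Eventually).

The chain is satisfied if every $t_j$ is finite and $x_{t_j}\in g_j$. A *goal* is a disjunction of chains, and its *width* is their number. The set $\Psi_{n,w}$ contains the goals of width at most $w$ whose chains have depth at most $n$.

An exponent on a list of sub-goals denotes repetition.

### 2.4 Agents

An agent $\pi$ assigns a history-dependent policy, possibly randomised, to each goal. Write $V_P^\pi(\psi)$ for its success probability and $V_P(\psi)$ for the optimum, suppressing the initial state.

**Definition 2 (Bounded agent).** Let $\delta,\gamma\in(0,1)$. An agent is $(n,w,\delta,\gamma)$-*bounded* in $P$ if, from every initial state,
$$V_P^\pi(\psi)\ge(1-\delta)V_P(\psi)\quad\text{for all }\psi\in\Psi_{n,w}\text{ with }V_P(\psi)\ge\gamma .$$

We say *bounded* when the parameters are clear. The definition of Richens et al. is the case of deterministic agents with $w=\infty$ and $\gamma=0$.

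### 2.5 World models

A world model is a kernel $\hat P$, and its error is $\|\hat P-P\|$. To measure knowledge without choosing a representation, let $\mathrm{Bits}(n)$ be the base-2 logarithm of the smallest number of deterministic agents such that every $P\in\mathcal P$ has a bounded agent among them. This is the amount of information about the environment needed to build a bounded agent.

## 3 Results

Our main construction shows that short, achievable goals force a world model at every failure rate below $1-1/w$. Put
$$\gamma_0=(\eta/2)^{\lceil\log_2w\rceil}.$$

**Theorem 1.** Fix $w\ge2$, $\delta<1-1/w$ and $\gamma\le\gamma_0$. There is $C=C(|\mathbf S|,|\mathbf A|,\eta,w,\delta)$ such that, for every $n$, each agent $\pi$ determines a list of at most $C$ world models with the following property. If $\pi$ is bounded in $P\in\mathcal P$, then some model on the list satisfies
$$\|\hat P-P\|\le C/\sqrt n .$$
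If $\pi$ is deterministic and $\delta<1-1/\max\{2,\lfloor w/2\rfloor\}$, a single model suffices.

The proof is in Appendix A. For deterministic agents with $\delta<1/2$, two alternatives therefore give the rate that originally used exponentially many. A list is unavoidable for randomised agents with $\delta\ge1/2$, which can toss a coin between the optimal agents of any two environments.

Next we show that the rate cannot be improved.

**Theorem 2.** There is $c=c(|\mathbf S|,|\mathbf A|,\eta)$ such that, for all $n,w,\delta,\gamma$ and $P\in\mathcal P_G$, one deterministic agent is bounded in every $P'\in\mathcal P_G$ with
$$\|P'-P\|\le\frac{c\,\delta}{\sqrt{nw\ln(e/\gamma)}} .$$

The proof is in Appendix B. Above the threshold, a much larger set of environments shares an agent.

**Theorem 3.** There is $c=c(|\mathbf S|,|\mathbf A|,\eta)$ such that, for all $n\ge2$, $w$, $\gamma$, $\delta>1-1/w$ and $P\in\mathcal P_G$, one deterministic agent is bounded in every $P'\in\mathcal P_G$ with
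$$\|P'-P\|\le\frac{c\,\gamma\,(\delta-1+1/w)}{(\log n)^{|\mathbf S||\mathbf A|+1}} .$$

The proof is in Appendix C. Theorems 2 and 3 give lower bounds for every extraction method, even one that reads the entire policy. Indeed, take $P$ uniform. The environments sharing the agent then include a line segment with length of the order of the stated radius. Any bounded list of models has error of that order somewhere on the segment.

**Corollary 1.** Fix $w\ge2$, $\gamma\le\gamma_0$ and $\delta\in(0,1)$, and let $D=|\mathbf S||\mathbf A|(|\mathbf S|-1)$. As $n\to\infty$,
$$\mathrm{Bits}(n)=\begin{cases}\frac D2\log_2n+O(1),&\delta<1-1/w,\\[2pt] O(\log\log n),&\delta>1-1/w.\end{cases}$$
If $|\mathbf S|\ge3$, the second case is $\Theta(\log\log n)$.

The proof is in Appendix D. Finally, we let the width grow. Theorem 2 depends on depth and width only through the total length $nw$. An example shows that this dependence is right up to a factor $\sqrt{\log w}$ when $w\le\sqrt n$.

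**Theorem 4.** Let there be two states, heads and tails, and four actions. Let $P_p$ produce heads with probability $p$ after every letter. There are absolute constants $C,w_0$ such that, whenever $w_0\le w\le\sqrt n$, some
$$0<\varepsilon\le C\sqrt{\frac{\log w}{nw}}$$
has the following property. No deterministic agent is $(n,w,\frac1{10},\frac12)$-bounded in both $P_{1/2+\varepsilon}$ and $P_{1/2-\varepsilon}$.

The proof is in Appendix E.

## 4 Discussion

**Depth alone forces little.** By Theorem 3 with $w=1$, a model with the correct support and inverse-polylogarithmic error suffices for any fixed positive failure rate on achievable chains. In our setting, the need for polynomial accuracy comes from coordinating alternatives.

**Weak agents.** Under the original definition, every $\delta<1$ gives the rate $n^{-1/2}$. On achievable goals, this conclusion requires width at least $1/(1-\delta)$. Any larger fixed width restores it up to a bounded list, provided $\gamma\le\gamma_0$.

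**The price of faster rates.** At fixed width and fixed $\delta>0$, Theorem 2 shows that error $O(n^{-1/2-b})$, for $b>0$, can be guaranteed only if $\gamma\le\exp(-\Omega(n^{2b}))$. Extremely improbable test goals are therefore essential to the rate of Cifuentes.

**Limitations.** Theorem 1 is an identification result, and we give no efficient extraction algorithm. Its constants may be very large. We do not settle the boundary case $\delta=1-1/w$ or the best power of the logarithm in Theorem 3. For $w\ge3$, we also leave open whether deterministic agents ever need a list.

## 5 Related work

**World model extraction.** The framework, and the idea of making an agent commit early to a prediction, come from Richens et al. (2025). Our lower bounds use a weaker competence assumption and do not contradict their theorem. Cifuentes (2026) introduced width and treated randomised agents. Nayebi (2026) handled average regret using the original count-threshold goals. Lu et al. (2026) obtained error $O(1/n)+O(\delta)$ from exact-count goals, which are also exponentially wide in general.

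**Limits of identification.** Lu et al. argue for a resolution limit of order $1/n$ by comparing the true model with one that rationalises a policy. Goyal and Yadav (2026) characterise when competent agents in two partially observed environments with positive emissions can share their first actions. Harwood et al. (2026) count the information in an optimal policy for a single reward. To our knowledge, the joint restriction on width and success probability has not been studied.

**Techniques.** Theorem 2 is a likelihood-ratio form of the simulation lemma (Kearns and Singh, 2002). Theorem 3 is a reduction to the coin problem for branching programs (Brody and Verbin, 2010; Steinberger, 2013), and uses a bound of Chattopadhyay et al. (2018). Appendix A uses von Neumann's (1951) pairing trick, and Appendix D adapts the tribes function (Ben-Or and Linial, 1985). Appendix E uses dispersers (Sipser, 1988) and spot checks in the style of proofs of proximity (Rothblum et al., 2013).

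## 6 Conclusion

Under Assumption 1, competence on achievable goals of fixed width $w$ has two regimes. For positive failure rates below $1-1/w$, the agent needs $\frac12\log_2n+O(1)$ bits per free parameter, and the square-root rate of Richens et al. is optimal. Above it, $O(\log\log n)$ bits suffice.

## A Proof of Theorem 1

### A.1 Overview

We express each transition probability through mean travel times. One chain then counts journeys while another counts time steps, and both survive only if a prediction about the travel time is right. Every pair of chains is tested in this way. The agent's opening actions select the predictions by shifting the chains relative to one another.

### A.2 Laps

Fix a support $G$ and a transition $(s,a,s')\in G$ such that $(s,a)$ has another possible successor. Then $p=P(s'\mid s,a)\in[\eta,1-\eta]$. Entries not of this kind are $0$ or $1$ and are determined by $G$.

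Choose $\beta:\mathbf S\to\mathbf A$ with $\beta(s)=a$, and at every other state an action that can reduce the graph distance to $s$. Under $\beta$, from any state, $s$ is reached within $|\mathbf S|$ steps with probability at least $\eta^{|\mathbf S|}$. Hence the hitting times of $s$ and $s'$ have geometric tails, uniformly on $\mathcal P_G$.

A *timer* is a list of steps $\bigcirc\Sigma$, $\Diamond[S=s]$ and $\Diamond[S=s']$. We use three timers, called *laps*:
$$\begin{aligned}
\ell_0&=(\bigcirc\Sigma,\Diamond[S=s']),\\
\ell_1&=(\bigcirc\Sigma,\Diamond[S=s'],\Diamond[S=s]),\\
\ell_2&=(\bigcirc\Sigma,\bigcirc\Sigma,\Diamond[S=s'],\Diamond[S=s]).
\end{aligned}$$
The first starts at $s'$ and the others at $s$. Let $\mu_r(P)$ be the mean duration of $\ell_r$ under $\beta$.

**Lemma 1.** If $P,P'\in\mathcal P_G$ satisfy $|\mu_r(P)-\mu_r(P')|\le\Delta$ for $r=0,1,2$, then $|p-p'|\le3\Delta$.

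*Proof.* Laps $\ell_1$ and $\ell_2$ differ only when the first step reaches $s'$. In that case $\ell_2$ includes one extra return to $s'$. Thus $\mu_2-\mu_1=p\mu_0$, and
$$(p-p')\mu_0=(\mu_2-\mu_2')-(\mu_1-\mu_1')-p'(\mu_0-\mu_0').$$
Finally, $\mu_0\ge1$. ∎

Fix one lap, with mean $\mu$. The timer $\mathrm{Laps}$ waits for its starting state and then performs $m$ laps. Under $\beta$, its duration $\tau$ is a hitting time plus $m$ independent lap durations, all with bounded second moments. By Chebyshev's inequality, for each $\kappa>0$ there is $C_1$ such that
$$\tau\in I(P):=\big[\lfloor m\mu(P)-C_1\sqrt m\rfloor,\ \lceil m\mu(P)+C_1\sqrt m\rceil\big]\tag{1}$$
with probability at least $1-\kappa$, from any state. We take $m$ large enough that both endpoints are positive.

### A.3 Races

Let $W=\{(y,\beta(y)):y\in\mathbf S\}$, and call the letters of $B=\Sigma\setminus W$ *marks*. Both kinds of letter are available in every state. The trajectory splits into *rounds*, each consisting of zero or more letters of $W$ followed by one mark.

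A *segment* is a list of sub-goals that checks one round and ends at the start of the next. To *guard* a timer, replace each $\bigcirc\Sigma$ by $(\top W,\bigcirc\Sigma)$ and each $\Diamond g$ by $(\Diamond(g\cup B),\top g)$. The guarded timer succeeds exactly when the timer finishes with no mark strictly before its last position. We use three segments:

- $\mathrm{Free}=(\Diamond B,\bigcirc\Sigma)$ accepts any round.
- $\mathrm{After}(T)$ is the guarded timer $T$ followed by $\mathrm{Free}$. The mark must come no earlier than the end of $T$.
- $\mathrm{At}(T)$ is the guarded timer $T$ followed by $(\top B,\bigcirc\Sigma)$. The mark must come exactly at the end of $T$.

An integer interval $I=[N_-,N_+]$ defines two pairs of segments, called *races*:
$$\big(\mathrm{At}(\mathrm{Laps}),\ \mathrm{After}((\bigcirc\Sigma)^{N_-})\big),\qquad\big(\mathrm{After}(\mathrm{Laps}),\ \mathrm{At}((\bigcirc\Sigma)^{N_+})\big).$$
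A round *wins* a race if it passes both segments.

**Lemma 2.** In $P$, conditional on any history up to the start of a round:

1. Any one of these segments can be passed with probability one.
2. Either race for $I(P)$ can be won with probability at least $1-\kappa$.
3. If $I\cap I(P)=\emptyset$, then one race for $I$, depending only on $I$ and $P$, is won with probability at most $\kappa$ by every policy.

*Proof.* For part 1, follow $\beta$ until the timer ends and then mark. For part 2, follow $\beta$ and mark at time $\tau$ in the first race, or at time $N_+$ in the second. This wins whenever (1) holds.

For part 3, winning either race requires following $\beta$ until $\mathrm{Laps}$ ends. If $I$ lies above $I(P)$, the first race requires $\tau\ge N_-$. If it lies below, the second requires $\tau\le N_+$. In both cases (1) must fail. ∎

### A.4 Testing every pair of chains

Since $(1-\delta)w>1$, we can fix an integer $K\ge2$ and $\kappa\le1/(2w^2)$ with
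$$1+w^3/K+2w^3\kappa<(1-\delta)\,w\,(1-w^2\kappa).\tag{2}$$
Put $\varepsilon_0=\kappa/(wK|\mathbf S|)$.

**Lemma 3.** There is $C_2$ such that, for large $n$, no agent is bounded in $K$ environments $P_1,\ldots,P_K\in\mathcal P_G$ satisfying
$$\|P_k-P_l\|\le\varepsilon_0,\qquad|\mu(P_k)-\mu(P_l)|>C_2/\sqrt n\qquad(k\ne l).$$

*Proof.* Let $m=\lfloor cn\rfloor$, with $c$ fixed below. Taking $C_2$ large makes the intervals $I(P_k)$ disjoint.

**The goal.** Chain $i\in\{1,\ldots,w\}$ consists of the prefix $(\bigcirc\Sigma)^{iK}$, then $Q$ segments, then a *ticket*.

Create one *slot* for each choice of a pair $i<j$, an integer offset $0\le o\le(j-i)K$, and one of the two race types. Give the slot the label
$$k=\max\{1,\lceil o/(j-i)\rceil\}.$$
Number the slots $r=1,\ldots,R$, and put $q_r=3rwK$ and $Q=q_R+3wK$. For slot $r$, take its race for $I(P_k)$. Make the first member segment $q_r+o$ of chain $i$, and the second member segment $q_r$ of chain $j$. All other segments are $\mathrm{Free}$.

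A ticket prescribes $2\lceil\log_2w\rceil$ trials. Each trial is $\Diamond\{(s,a)\}$ followed by $\bigcirc[S=s']$ (a hit) or $\bigcirc[S\ne s']$ (a miss). Chain $i$ encodes $i-1$ in binary, using hit–miss for $0$ and miss–hit for $1$. Conditional on reaching it, a ticket succeeds with probability at most
$$\theta=(p(1-p))^{\lceil\log_2w\rceil},$$
with equality under $\beta$. Note that $\theta\ge\gamma_0$. Tickets that read the same trials are mutually exclusive.

The number $Q$ is constant and each segment has depth $O(m)$. For small enough $c$, the disjunction $\psi$ of the chains therefore lies in $\Psi_{n,w}$.

**Alignment.** Let $b_i$ count the marks before time $iK$. For $q\ge2$, segment $q$ of chain $i$ checks round $b_i+q$. The two segments of a slot thus check the same round exactly when $o=b_j-b_i$. We call such a slot *aligned*.

The rounds checked by slot $r$ have indices in $[q_r,q_r+2wK]$. These ranges are disjoint, and their rounds start after time $wK$ and end before any ticket begins. Each pair of chains has exactly two aligned slots, one of each race type, with a common label.

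**The optimal value.** In $P_l$, play exactly $l$ marks in each time window $[iK,(i+1)K)$, for $1\le i<w$. Every aligned slot then has label $l$. There are at most $w^2$ aligned slots, and every other round is checked by at most one segment that is not $\mathrm{Free}$. By Lemma 2, all chains can pass all slots with probability at least $1-w^2\kappa$.

After the last slot, play only marks until every chain has finished its segments, and then follow $\beta$. Since $(s,a)$ is not a mark, all tickets read the same trials. Writing $\theta_l$ for $\theta$ in $P_l$, we obtain
$$V_{P_l}(\psi)\ge w(1-w^2\kappa)\theta_l\ge\gamma_0.\tag{3}$$

**The value of a fixed agent.** Let $\Lambda$ be the set of labels of aligned slots. It has at most $w^2$ elements and is determined by the first $wK$ letters. Hence some $l$ has $\Pr_{P_1}(l\in\Lambda)\le w^2/K$. Coupling one step at a time shows that the laws of these letters under $P_1$ and $P_l$ differ by at most $wK|\mathbf S|\varepsilon_0=\kappa$ in total variation.

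Work in $P_l$ and condition on opening letters with $l\notin\Lambda$. By Lemma 2(3), any given pair of chains both reach their tickets with probability at most $\kappa$. Overall, two or more chains reach their tickets with probability at most $w^2/K+\kappa+w^2\kappa$. A union bound over tickets gives
$$V^\pi_{P_l}(\psi)\le\theta_l\,\mathbb E[\text{number of chains reaching their tickets}]\le\theta_l(1+w^3/K+2w^3\kappa).$$
By (2) and (3), $\pi$ is not bounded in $P_l$. ∎

### A.5 Proof of the theorem

We may assume that $n$ is large, by increasing $C$. Let $E_\pi\subseteq\mathcal P$ be the set of environments in which $\pi$ is bounded. It is determined by $\pi$.

**A bounded list.** Partition $\mathcal P$ into a constant number of cells, each with a single support and diameter at most $\varepsilon_0$. Within a cell, Lemma 3 shows that a maximal $C_2/\sqrt n$-separated set of values of a lap mean on $E_\pi$ has fewer than $K$ elements. These values are therefore covered by fewer than $K$ intervals of length $2C_2/\sqrt n$.

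There are at most $3|\mathbf S|^2|\mathbf A|$ lap means. Splitting according to all their intervals divides $E_\pi$ into a constant number of pieces. By Lemma 1, each has diameter at most $6C_2/\sqrt n$. List one member of each non-empty piece.

**A single model.** Let $\pi$ be deterministic, put $h=\max\{2,\lfloor w/2\rfloor\}$, and assume $(1-\delta)h>1$. Fix an initial state and distinct actions $a_1,a_2$.

First, all members of $E_\pi$ have the same support. Choose $j$ with $(1-\eta)^j<(1-\delta)\eta$. For any transition, consider the disjunction of
$$\langle\top[A=a_1],\bigcirc\Sigma,\Diamond\{(s,a)\},\bigcirc[S=s']\rangle$$
and
$$\langle\top[A=a_2],\bigcirc\Sigma,(\Diamond\{(s,a)\},\bigcirc[S\ne s'])^j\rangle.$$
The two first actions have optimal values $p$ and $(1-p)^j$, and the larger is at least $\eta\ge\gamma$. The agent must choose $a_1$ if $p\ge\eta$ and $a_2$ if $p=0$.

Next choose $\kappa\le1/(2h^2)$ with $1+h^3\kappa<(1-\delta)h(1-h^2\kappa)$. Suppose that $P_1,P_2\in E_\pi$ have disjoint intervals (1) for some lap, where again $m=\lfloor cn\rfloor$. Modify the goal of Lemma 3, with $K=2$, as follows.

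- If $h=2$, use two chains, one with no prefix and one with prefix $\bigcirc\Sigma$. Their offset $o\in\{0,1\}$ records whether the first letter is a mark. Give it label $o+1$.
- If $h>2$, use two groups of $h$ chains. Each chain in group $k$ has prefix $(\top[A=a_k],\bigcirc\Sigma)$. Slots join chains of the same group, with offset zero and label $k$.

In both cases the first action selects a single label or makes the goal impossible. Selecting label $l$ shows that $V_{P_l}\ge h(1-h^2\kappa)\theta_l\ge\gamma_0$. The agent's first action is the same in both environments, so some label $l$ is not selected. For that $l$, the same union bound gives $V^\pi_{P_l}\le(1+h^3\kappa)\theta_l$, a contradiction.

Thus every lap mean varies by $O(n^{-1/2})$ on $E_\pi$. By Lemma 1, any member of $E_\pi$ serves as the model. ∎

## B Proof of Theorem 2

Fix a goal with $N\le nw$ sub-goals in total. Its *configuration* at time $t$ records whether $t=0$ and the progress of each chain on $x_0\ldots x_{t-1}$: its first unmet sub-goal, or that it has succeeded or failed. The configuration is updated deterministically by each letter and changes at most $N+1$ times.

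Satisfying the goal is a reachability problem in the finite decision process of states and configurations. Such a problem has an optimal deterministic policy that depends only on the current state and configuration (Baier and Katoen, 2008, §10.6.1). Call policies of this form *memoryless*.

**Lemma 4.** For a memoryless policy, either $V^\pi$ vanishes on $\mathcal P_G$, or it is positive there and $u(P)=\ln(e/V_P^\pi)$ satisfies
$$\big|\sqrt{u(P)}-\sqrt{u(P')}\big|\le C\sqrt N\,\|P-P'\|,$$
where $C$ depends only on $|\mathbf S|$ and $\eta$.

*Proof.* Positivity depends only on the support, so assume it. Let $T$ be the first time at which the configuration records success or the conditional success probability is zero. This stopping rule is the same throughout $\mathcal P_G$.

Before $T$, some path of at most $|\mathbf S|$ steps changes the configuration, and it has probability at least $\eta^{|\mathbf S|}$. The time spent in each configuration before $T$ therefore has a uniform geometric tail, conditional on the past. For small $c$,
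$$\mathbb E\,e^{cT-(N+2)}\le1.\tag{4}$$
A shortest successful path has at most $|\mathbf S|(N+1)$ steps, so $u\le CN$.

Move along the segment from $P$ to $P'$ in the direction $\dot P=(P'-P)/\|P'-P\|$. At the current kernel, again written $P$, put
$$Z=\sum_{t=1}^T\frac{\dot P(s_t\mid x_{t-1})}{P(s_t\mid x_{t-1})}.$$
By (4) we may differentiate the sum over successful paths term by term. This gives $\dot u=-\mathbb E[Z\mid\text{success}]$.

The summands of $Z$ are martingale differences bounded by $1/\eta$. Hoeffding's lemma and optional stopping give, for real $\lambda$,
$$\mathbb E\,e^{\lambda Z-\lambda^2T/(2\eta^2)}\le1.\tag{5}$$
Whenever $\mathbb Ee^X\le1$, Jensen's inequality gives $\mathbb E[X\mid\text{success}]\le\ln(1/V_P^\pi)\le u$. Applied to (4), this yields $\mathbb E[T\mid\text{success}]\le CN$. Applied to (5) with $\lambda=\pm\sqrt{u/N}$, it then yields $|\dot u|\le C\sqrt{Nu}$. Integrating proves the lemma. ∎

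Let the agent use a memoryless $P$-optimal policy for each goal. Suppose that $V_{P'}(\psi)\ge\gamma$. Apply Lemma 4 to the agent's policy and to a memoryless $P'$-optimal policy, and compare the two at $P$. With $y=2C\sqrt{nw}\,\|P-P'\|$, this gives
$$\sqrt{\ln(e/V^\pi_{P'})}\le\sqrt{\ln(e/V_{P'})}+y.$$
For small enough $c$, we have $y\le\delta/(3\sqrt{\ln(e/\gamma)})$. Squaring gives $\ln(V_{P'}/V^\pi_{P'})\le\delta$, so $V^\pi_{P'}\ge(1-\delta)V_{P'}$. ∎

## C Proof of Theorem 3

An oblivious read-once branching program reads $z_1,\ldots,z_n\in\{\pm1\}$ in order and updates a state by a rule that may depend on the position. We use the first-level case of the following bound.

**Fact (Chattopadhyay et al., 2018).** If $f:\{\pm1\}^n\to\{0,1\}$ is computed by such a program with at most $k$ states per layer, then its Fourier coefficients satisfy $\sum_{|J|=r}|\hat f(J)|\le O(\log n)^{kr}$. In particular, for uniform $z$ and $n\ge2$,
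$$\sum_j\big|\mathbb E[z_jf(z)]\big|\le(C\log n)^k.$$

**Lemma 5.** For a single chain of depth at most $n$, a memoryless policy $\pi$, and $P,P'\in\mathcal P_G$,
$$|V_P^\pi-V_{P'}^\pi|\le C(\log n)^{|\Sigma|+1}\|P-P'\|,$$
where $C$ depends only on $|\mathbf S|,|\mathbf A|,\eta$.

*Proof.* Pad the chain to depth $n$ with $\top\Sigma$. Let $Y_0=x_0$. Let $Y_j=x_{t_j}$ if the first $j$ sub-goals are met, and $Y_j=\bot$ otherwise.

At positive times when sub-goal $j$ is the first unmet one, the policy acts by a fixed map $\beta_j:\mathbf S\to\mathbf A$. Hence $(Y_j)$ is a Markov chain on $\Sigma\cup\{\bot\}$. Its $j$th kernel $K_j$ depends only on $P$ and the triple $(\mathcal O_j,g_j,\beta_j)$. The number of such triples is finite and independent of $n$.

Each entry of $K_j$ is a transition or absorption probability in a finite Markov chain with a fixed graph. On $\mathcal P_G$ it is therefore either identically zero, or positive and smooth. By compactness, there is $C_0$ such that the derivative in any unit direction satisfies $|\dot K_j|\le C_0K_j$ entrywise. The rows of $\dot K_j$ sum to zero, so the matrices
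$$K_j^{\pm}=K_j\pm\dot K_j/C_0$$
are stochastic.

Let $F(z)$ be the probability that $Y_n\ne\bot$ when step $j$ uses $K_j^{z_j}$. The product rule gives
$$\dot V^\pi=C_0\sum_j\mathbb E[z_jF(z)].$$
Sampling in advance a successor for every position, sign and state expresses $F$ as an average of branching programs with $|\Sigma|+1$ states per layer. The Fact therefore bounds $|\dot V^\pi|$. Integrate along the segment from $P$ to $P'$. ∎

Given $\psi=\bigvee_i\psi_i$, let the agent choose the chain with the highest value in $P$ and follow a memoryless $P$-optimal policy for that chain alone. Let $\Delta$ be the bound in Lemma 5. Taking maxima over memoryless policies shows that it also bounds $|V_P(\psi_i)-V_{P'}(\psi_i)|$. Hence
$$V^\pi_{P'}(\psi)\ge\max_iV_{P'}(\psi_i)-2\Delta\ge V_{P'}(\psi)/w-2\Delta,$$
where the last step is a union bound. For small enough $c$, we have $2\Delta\le\gamma(\delta-1+1/w)$. The right side is then at least $(1-\delta)V_{P'}(\psi)$ whenever $V_{P'}(\psi)\ge\gamma$. ∎

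## D Proof of Corollary 1

Each $\mathcal P_G$ has dimension at most $D$, so it is covered by $O(\varepsilon^{-D})$ balls of radius $\varepsilon$ centred in $\mathcal P_G$. Theorems 2 and 3 give the two upper bounds.

The fully supported environments have positive $D$-dimensional volume, since $\eta<1/|\mathbf S|$. Below the threshold, Theorem 1 confines the environments of any one agent to a set of volume $O(n^{-D/2})$. This gives the matching lower bound.

It remains to prove the bound $\Omega(\log\log n)$ when there are three states $0,1,2$. Let the next state be drawn independently of the past, with probabilities $(1-x)/|\mathbf S|$ for state $0$, $(1+x)/|\mathbf S|$ for state $2$, and $1/|\mathbf S|$ for every other state. These environments lie in $\mathcal P$ for $|x|\le\min\{1/2,1-\eta|\mathbf S|\}$.

Consider the block
$$\big(\bigcirc\Sigma,\ (\Diamond[S\in\{0,2\}],\Diamond[S\in\{1,2\}])^m,\ \top[S=2]\big).$$
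Once state $2$ is seen after the first step, all remaining sub-goals hold at once. The block therefore fails with probability $r(x)^m$, where
$$r(x)=\frac{1-x}{2(2+x)}\in[\tfrac1{10},\tfrac12],\qquad(\ln r)'\le-1.$$

Given $x_0$, form a chain of $\lceil r(x_0)^{-m}\rceil$ blocks. Its success probability is at least $1-2e^{-C}$ for $x\ge x_0+C/m$, and at most $\exp(-e^C)$ for $x\le x_0-C/m$. Exchanging states $0$ and $2$, and replacing $x_0$ by $-x_0$, gives a chain with the opposite behaviour. Prefix the two chains with different required first actions and take their disjunction. Its depth is $O(m10^m)$, so we may take $m=\Theta(\log n)$.

Choose $C$ so that $1-2e^{-C}\ge1/2$ and $\exp(-e^C)<(1-\delta)/2$. Taking $x_0$ as their midpoint, any two parameters at distance at least $2C/m$ force different first actions. Hence $\Omega(\log n)$ deterministic agents are needed. ∎

## E Proof of Theorem 4

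The agent reports on many blocks of coin flips, and each chain audits only a few of them.

**Audit sets.** Let $m$ be large, put $M=4m^2$, and let $R$ be the least power of two with $R\ge m\ln M+1$. There are sets $I_1,\ldots,I_R\subseteq\{1,\ldots,M\}$, each of size at most $32m$, such that every $m$-element set meets at least $R/2$ of them.

To see this, include each element in each set independently with probability $4/m$. A fixed $m$-element set misses a given $I_r$ with probability at most $e^{-4}$. It therefore misses at least half of them with probability at most $2^Re^{-2R}\le e^{-R}$. A union bound over $m$-element sets gives $M^me^{-R}\le1/e$. By Chernoff's bound, some $I_r$ is too large with probability at most $Re^{-16m/3}$, so suitable sets exist.

**The goal.** Name the actions *work*, *end*, *flag* and *finish*, and identify each with its set of letters. From time 1, a *block* is a stretch terminated by *end*. Let $H$ be the set of letters whose state is heads, put $E=\textit{end}\cup\textit{finish}$, and let $J=2k-1$. Define three checks on a block:
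$$\begin{aligned}
\mathrm{Skip}&=(\Diamond E,\top\textit{end},\bigcirc\Sigma),\\
\mathrm{Clock}&=((\top\textit{work},\bigcirc\Sigma)^{J-1},\top(\textit{end}\cup\textit{flag}),\mathrm{Skip}),\\
\mathrm{Count}&=((\Diamond(H\cup E),\top(H\setminus E),\bigcirc\Sigma)^{k-1},\Diamond(H\cup E),\top H,\mathrm{Skip}).
\end{aligned}$$
A block that passes $\mathrm{Clock}$ and contains no flag has length $J$. A block that passes $\mathrm{Count}$ contains at least $k$ heads.

The heads branch has $2R+1$ chains, each starting with $(\top\textit{work},\bigcirc\Sigma)$.

- For each $r$ there are two *auditors*. One applies $\mathrm{Clock}$ to the blocks in $I_r$, and the other applies $\mathrm{Count}$. Both apply $\mathrm{Skip}$ to the rest of the first $M$ blocks and then require $\Diamond\textit{finish}$.
- One *budget* chain requires exactly $M/2$ flags before the first *finish*. With $F=\textit{flag}\cup\textit{finish}$, it is $((\Diamond F,\top\textit{flag},\bigcirc\Sigma)^{M/2},\Diamond F,\top\textit{finish})$.

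Each chain ends with a ticket prescribing the flips after *finish*. The budget ticket is a single head. The auditors' tickets are a tail followed by the $2R$ distinct strings of length $\log_2(2R)$. The tickets partition the outcomes. For a fair coin, the budget ticket has probability $1/2$ and each other ticket has probability $1/(4R)$.

The tails branch exchanges heads and tails and requires a different first action. The goal is the disjunction of both branches. It has width $O(m\log m)$ and depth $O(m^2+mJ)$. For $w_0\le w\le\sqrt n$, it lies in $\Psi_{n,w}$ for suitable $m=\Theta(w/\log w)$ and $J=\Theta(n/m)$.

**Values.** The probability of a heads majority in $J$ flips has derivative
$$J\binom{J-1}{k-1}(p(1-p))^{k-1}\ge c\sqrt J\qquad\text{for }|p-\tfrac12|\le\frac1{4\sqrt J}.$$
Take
$$\varepsilon=\frac{3}{cm\sqrt J}=O\Big(\sqrt{\frac{\log w}{nw}}\Big).$$
The majority probability is then at least $1/2+3/m$ in $P_{1/2+\varepsilon}$ and at most $1/2-3/m$ in $P_{1/2-\varepsilon}$.

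Call a block *good* if it has length at least $J$ and its first $J$ states have a heads majority. A binomial variable with $M$ trials has standard deviation at most $m$. It is therefore within $10m$ of its mean with probability at least $0.99$.

In $P_{1/2+\varepsilon}$, work for $J-1$ steps in each block. End the block at step $J$ if it is good. Otherwise flag, work until the $k$th head, and end it there. With probability at least $0.99$, this uses at most $M/2$ flags. Play the unused flags after the last block and finish. Every chain of the heads branch then reaches its ticket, so this branch has value at least $0.99$.

In $P_{1/2-\varepsilon}$, under any policy, each block is good with conditional probability at most $1/2-3/m$. With probability at least $0.99$, at most $M/2-2m$ of the first $M$ blocks are good. Assume this event.

If the budget chain fails before its ticket, or all auditors do, then tickets of total fair probability at least $1/2$ are lost. Otherwise $M$ blocks are completed before *finish*, and at least $2m$ of them are neither good nor flagged. Each such block fails $\mathrm{Clock}$ or $\mathrm{Count}$, so at least $m$ fail the same check. These eliminate at least $R/2$ auditors, whose tickets have total fair probability at least $1/8$.

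The bias changes the law of the ticket flips by at most $\varepsilon\log_2(4R)$ in total variation. For large $w_0$, the heads branch thus has value at most
$$0.01+\tfrac78+\varepsilon\log_2(4R)<0.9\cdot0.99.$$
The tails branch behaves symmetrically. A bounded deterministic agent would have to take different first actions in the two environments, which is impossible. ∎
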